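# A short proof of the convergence and iteration complexity of the alternating direction method of multipliers with a substitution procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Tao and Yuan combined the multi-block alternating direction method of multipliers (ADMM) with a forward or backward substitution for separable convex programs whose coefficient matrices have full column rank and whose Lagrange function has a saddle point. For their step sizes, they proved global convergence, a linear rate under an error bound, and ergodic and nonergodic $O(1/t)$ estimates. The nonergodic estimate concerns the best iterate in general and the last iterate when the step size is constant. We give a short, self-contained proof of all these results, with the same or better constants. When the iterate is stored as a list of tail sums, each ADMM subproblem only transfers a vector from one entry of the list to another, and such a transfer is nonexpansive. The convergence theory follows from this observation by expanding one square.

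**Keywords.** Convex programming, Alternating direction method of multipliers, Substitution procedure, Nonexpansive maps, Iteration complexity

## 1 Introduction

This paper concerns the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $m\ge2$, the functions $\theta_i:\Re^{n_i}\to\Re$ are convex, the sets $\mathcal X_i\subseteq\Re^{n_i}$ are closed and convex, the matrices $A_i\in\Re^{l\times n_i}$ have full column rank, and $b\in\Re^l$. We assume throughout that the Lagrange function of (1.1) has a saddle point.

A natural way to exploit the separability is to minimize the augmented Lagrangian one block at a time. With a symmetric positive definite penalty matrix $H$, this gives

$$\begin{cases}x_i^{k+1}=\arg\min\limits_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\lambda^k+\frac12\Big\|\sum\limits_{j<i}A_jx_j^{k+1}+A_ix_i+\sum\limits_{j>i}A_jx_j^k-b\Big\|_H^2\Big\},\quad i=1,\dots,m,\\[2mm] \lambda^{k+1}=\lambda^k-H\Big(\sum\limits_{j=1}^mA_jx_j^{k+1}-b\Big).\end{cases}\tag{1.2}$$

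For $m=2$ this is the ADMM of [8, 10], whose convergence can be traced to the nonexpansiveness of reflected resolvents [7, 16]. For $m\ge3$ it may diverge [5].

He, Tao and Yuan restored convergence by correcting the output of the subproblems, first with a Gaussian back substitution [11] and then with cheaper forward and backward substitutions [12]. The main result of [12] has four parts, valid for the step sizes recalled in Section 2.3:

- The iterates converge to a solution (Theorem 5.14 there).
- The convergence is linear if an error bound holds (Theorem 5.15).
- The averaged predictors have a primal-dual gap of order $1/t$ (Theorems 6.4 and 6.9).
- The squared residual is of order $1/t$ at the best iterate, and at the last iterate if the step size is constant (inequality (7.1), Theorems 7.3 and 7.5).

The proof in [12] assembles the optimality conditions into a variational inequality with a nonsymmetric block matrix, and checks that the symmetric part of this matrix is positive definite. It then passes to the limit in the variational inequality, uses a four-point identity for the ergodic rate, and uses further lemmas on consecutive iterations for the nonergodic rate. The prediction-correction framework of He and Yuan [14] streamlines this argument and keeps its matrix conditions. The projection frameworks of [9, 15] likewise start from a strongly monotone nonsymmetric kernel.

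Another line of work designs multi-block methods that are fixed-point iterations of nonexpansive maps; see Malitsky and Tam [17], the graph splittings of [2], and the recent ADMM schemes of [3]. In [17, Lemma 4.3], nonexpansiveness is obtained by summing monotonicity inequalities and rearranging the sum.

We show that the subproblems in [12] can be handled one at a time. In suitable coordinates, each of them replaces a pair of vectors $(a,s)$ by $(a-y,s+y)$, and

$$\|a\|^2+\|s\|^2-\|a-y\|^2-\|s+y\|^2=2y^T(a-s-y).\tag{1.3}$$

The vector $a-s-y$ is exactly the multiplier in the optimality condition of that subproblem. Applied to two runs of the subproblems, (1.3) shows nonexpansiveness. Applied to one run and a stationary one, it bounds the primal-dual gap.

No variational inequality for the full predictor, definiteness test, four-point identity or limit of optimality conditions is then needed. One argument covers both substitutions and both step size rules. To our knowledge, this decomposition into transfers has not been used for these algorithms. The remaining steps are standard and are credited where they occur. No result of the cited papers is used in the proofs.

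Section 2 fixes the notation and recalls the algorithms. Section 3 analyzes the ADMM procedure and Section 4 the substitution. Convergence is proved in Section 5, and the ergodic and nonergodic estimates in Sections 6 and 7. Section 8 concludes.

## 2 Preliminaries

### 2.1 A saddle-point characterization of (1.1)

Write $\theta(x)=\sum_i\theta_i(x_i)$, $Ax=\sum_iA_ix_i$ and $L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$. For $w=(x,\lambda)$ and $\tilde w=(\tilde x,\tilde\lambda)$ in $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\Re^l$, define the gap

$$\Gamma(\tilde w,w)=L(\tilde x,\lambda)-L(x,\tilde\lambda).\tag{2.1}$$

It is convex in $\tilde w$ and changes sign when its arguments are exchanged. By the definition of a saddle point, the set of saddle points is

$$\mathcal W^*=\{w^*\in\mathcal W\mid\Gamma(w^*,w)\le0\ \text{ for all }w\in\mathcal W\}.\tag{2.2}$$

The gap is the accuracy measure of [12], where it is written as $\theta(\tilde x)-\theta(x)+(\tilde w-w)^TF(w)$ with $F(w)=(-A^T\lambda,\,Ax-b)$.

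The hypothesis $\mathcal W^*\ne\emptyset$ is also used throughout [12]. It is inferred there from the solvability of (1.1), which in general requires a constraint qualification. It cannot be dropped, since the convergence theorem produces a saddle point.

### 2.2 Some notations

Replacing $(A_i,b,\lambda)$ by $(H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda)$ leaves the values of $L$ and the subproblems unchanged. We may therefore take $H=I$. The algorithms act on vectors $u=(u_2,\dots,u_m,u_\lambda)\in\Re^{ml}$. For $w\in\mathcal W$ we set

$$u^w=(A_2x_2,\dots,A_mx_m,\lambda),\qquad\mathcal U^*=\{u^w\mid w\in\mathcal W^*\}.\tag{2.3}$$

These are the scaled variables of [12]. To state the algorithms we need the linear maps

$$\mathcal Sd=d_2+\dots+d_m-d_\lambda,\qquad\mathcal Nd=(d_2,\dots,d_m,-\mathcal Sd),$$

$$\mathcal Pd=(d_2,\ d_2+d_3,\ \dots,\ d_2+\dots+d_m,\ d_\lambda),\qquad\mathcal L=\mathcal P\mathcal N.$$

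The last three are unit lower triangular, hence invertible. We write $\|v\|_G^2=v^TGv$.

### 2.3 The algorithms

**ADMM procedure (prediction step).** Given any $u\in\Re^{ml}$, compute $\tilde w=(\tilde x,\tilde\lambda)$ by

$$\tilde x_i=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)+\frac12\Big\|\sum_{j<i}A_j\tilde x_j+A_ix_i+\sum_{j>i}u_j-b-u_\lambda\Big\|^2\Big\},\quad i=1,\dots,m,\tag{2.4a}$$

$$\tilde\lambda=u_\lambda-\Big(A_1\tilde x_1+\sum_{j>1}u_j-b\Big).\tag{2.4b}$$

Set $\tilde u=u^{\tilde w}$ and $d=u-\tilde u$. Up to additive constants, (2.4a) consists of the subproblems in (1.2), with $u_j$ and $u_\lambda$ in place of $A_jx_j^k$ and $\lambda^k$. They are strongly convex, so each has a unique solution. A superscript $k$ marks quantities computed from $u^k$.

**Substitution procedure (correction step).** Fix a symmetric positive definite matrix $G$, start from any $u^0$, and set

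$$u^{k+1}=u^k-\alpha_kG^{-1}\mathcal Ld^k.\tag{2.5}$$

To describe the step sizes, let

$$\rho(d)=\frac{\|d\|^2+\|\mathcal Sd\|^2}{\|G^{-1}\mathcal Ld\|_G^2}\quad(d\ne0),\qquad\alpha_*=\min_{d\ne0}\rho(d)>0,\qquad\rho(0)=\alpha_*.\tag{2.6}$$

The two algorithms of [12] are the following cases.

- **Algorithm 1 (forward substitution)** has $G=I$. Here $\|G^{-1}\mathcal Ld\|_G=\|\mathcal Ld\|$, so $\alpha_*\ge1/\|\mathcal L^T\mathcal L\|$. This $\alpha_*$ is the number $\alpha_*^F$ of [12].
- **Algorithm 2 (backward substitution)** has $G=\mathcal P\mathcal P^T$, so (2.5) reads $\mathcal P^T(u^{k+1}-u^k)=-\alpha_k\mathcal Nd^k$. Here $\|G^{-1}\mathcal Ld\|_G=\|\mathcal Nd\|$. The numerator in (2.6) equals $\|\mathcal Nd\|^2+\|d_\lambda\|^2$, so $\alpha_*=1$.

In [12] the step size is either *chosen*, $\alpha_k=\frac\gamma2\rho(d^k)$ with $\gamma\in(0,2)$, or *constant*, $\alpha_k\equiv\alpha\in(0,\alpha_*)$. The ergodic estimate also admits $\alpha=\alpha_*$. We allow any step sizes satisfying

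$$\frac\gamma2\,\alpha_*\le\alpha_k\le\frac\gamma2\,\rho(d^k)\qquad\text{for a fixed }\gamma\in(0,2].\tag{2.7}$$

The chosen step size is the upper end of this interval. The constant one is the lower end, with $\gamma=2\alpha/\alpha_*$. We put

$$c=\tfrac14\gamma(2-\gamma)\alpha_*.$$

From now on, $\{u^k\}$ is generated by (2.4)–(2.5) with step sizes satisfying (2.7).

## 3 The ADMM procedure as a sequence of transfers

### 3.1 A transfer identity

A *list* is a vector $z=(z_1,\dots,z_m,z_\lambda)$ with entries in $\Re^l$. Let $y=(y_1,\dots,y_m)$ be given. For $i=1,\dots,m$ in turn, subtract $y_i$ from the last entry of $z$ and add it to the $i$-th entry. Then rotate the first $m$ entries by one place. The result is

$$\Phi(z,y)=\Big(z_2+y_2,\ \dots,\ z_m+y_m,\ z_1+y_1,\ z_\lambda-\sum_{j=1}^my_j\Big).$$

We also define

$$p_i(z,y)=z_\lambda-z_i-\sum_{j\le i}y_j,\qquad i=1,\dots,m.$$

Both $\Phi$ and $p_i$ are linear in $(z,y)$.

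**Lemma 3.1.** *For all $z$ and $y$,*

$$\|z\|^2-\|\Phi(z,y)\|^2=2\sum_{i=1}^my_i^Tp_i(z,y).\tag{3.1}$$

*Proof.* The $i$-th transfer acts on the two entries $a=z_\lambda-\sum_{j<i}y_j$ and $s=z_i$. By (1.3), it lowers the squared norm of the list by $2y_i^Tp_i(z,y)$. The rotation preserves the norm. □

### 3.2 Two inequalities

We store $u$ as the list of its tail sums:

$$z=\mathcal Eu,\qquad\text{where}\quad z_i=\sum_{j>i}u_j\quad(\text{so }z_m=0),\qquad z_\lambda=u_\lambda.$$

With $\tilde w$ computed from $u$ by (2.4), let

$$y=(A_1\tilde x_1-b,\ A_2\tilde x_2,\ \dots,\ A_m\tilde x_m),\qquad\tilde z=\Phi(z,y),\qquad p_i=p_i(z,y).$$

Then $p_1=\tilde\lambda$, and $-p_i$ is the vector inside the norm in (2.4a) at $x_i=\tilde x_i$. The optimality condition of the $i$-th subproblem is therefore

$$\theta_i(\tilde x_i)-\theta_i(x_i)\le p_i^TA_i(\tilde x_i-x_i)\qquad\text{for all }x_i\in\mathcal X_i.\tag{3.2}$$

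**Theorem 3.2.** *Let $u,u'\in\Re^{ml}$, and mark the quantities computed from $u'$ by a prime. Let $w\in\mathcal W$ and $z^w=\mathcal Eu^w$. Then*

$$\|z-z'\|^2-\|\tilde z-\tilde z'\|^2\ge0,\tag{3.3}$$

$$\|z-z^w\|^2-\|\tilde z-z^w\|^2\ge2\,\Gamma(\tilde w,w).\tag{3.4}$$

*Proof.* By Lemma 3.1 applied to $(z-z',y-y')$, the left side of (3.3) is $2\sum_i(p_i-p_i')^TA_i(\tilde x_i-\tilde x_i')$. Each term is nonnegative, as one sees by adding (3.2) for $u$ at $x_i=\tilde x_i'$ to (3.2) for $u'$ at $x_i=\tilde x_i$.

For (3.4), we compare with the transfers

$$y^w=\Big(-\sum_{j>1}A_jx_j,\ A_2x_2,\ \dots,\ A_mx_m\Big).$$

They sum to zero, and $z_i^w=\sum_{j>i}y_j^w$. Hence $\Phi(z^w,y^w)=z^w$ and $p_i(z^w,y^w)=\lambda$ for every $i$. By Lemma 3.1 applied to $(z-z^w,y-y^w)$, half the left side of (3.4) equals

$$\sum_{i=1}^m(p_i-\lambda)^T(y_i-y_i^w)=\sum_{i=1}^mp_i^TA_i(\tilde x_i-x_i)+\tilde\lambda^T(Ax-b)-\lambda^T(A\tilde x-b).$$

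Here we used $y_1-y_1^w=A_1(\tilde x_1-x_1)+(Ax-b)$ and $p_1=\tilde\lambda$. By (3.2), the sum on the right is at least $\theta(\tilde x)-\theta(x)$. The right side is thus at least $L(\tilde x,\lambda)-L(x,\tilde\lambda)$. □

*Remark 3.3.* Each transfer keeps the sum of two entries and reflects their difference through a proximal map, so the mechanism is that of Lions and Mercier [16]. The vectors $p_i$ follow the same recursion as the inner resolvent steps of [17] on the dual problem, up to the sign of $z$. When expanded in terms of $u$ and $d$, (3.3) and (3.4) turn into Lemma 7.1 and Theorem 3.3 of [12]. Our contribution is the form in which both become consequences of (1.3).

## 4 The substitution procedure from the contraction perspective

We first identify the ingredients of (2.5) and (2.6) in terms of lists. Define

$$\mathcal Rd=(d_2,\dots,d_m,-d_\lambda,-\mathcal Sd).$$

**Lemma 4.1.** *The ADMM procedure satisfies $z-\tilde z=\mathcal Rd$. Moreover, for every $d\in\Re^{ml}$,*

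$$\|\mathcal Rd\|^2=\|d\|^2+\|\mathcal Sd\|^2,\qquad\mathcal E^T\mathcal Rd=\mathcal Ld.$$

*Proof.* The first $m-1$ entries of $z-\tilde z$ are $z_{i-1}-z_i-y_i=u_i-\tilde u_i=d_i$, for $i=2,\dots,m$. The next is $-z_1-y_1=\tilde\lambda-u_\lambda=-d_\lambda$. Transfers preserve the sum of the entries, so the last is $-\mathcal Sd$.

The norm formula is immediate. Finally, the transpose of taking tail sums is taking initial sums:

$$\mathcal E^Tr=(r_1,\ r_1+r_2,\ \dots,\ r_1+\dots+r_{m-1},\ r_\lambda).$$

For $r=\mathcal Rd$ this is $\mathcal Ld$. □

Thus (2.5) reads $u^{k+1}=u^k-\alpha_kG^{-1}\mathcal E^T(z^k-\tilde z^k)$. This is a Landweber-type step, and the next lemma is the usual estimate for such steps (cf. [4]).

**Lemma 4.2.** *Let $e,d\in\Re^{ml}$ and $0<\alpha\le\frac\gamma2\rho(d)$. Then*

$$\|e-\alpha G^{-1}\mathcal Ld\|_G^2\le\|e\|_G^2-\alpha\big(\|\mathcal Ee\|^2-\|\mathcal Ee-\mathcal Rd\|^2\big)-\alpha\Big(1-\frac\gamma2\Big)\|\mathcal Rd\|^2.\tag{4.1}$$

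*Proof.* The left side is $\|e\|_G^2-2\alpha e^T\mathcal Ld+\alpha^2\|G^{-1}\mathcal Ld\|_G^2$. By Lemma 4.1 and (2.6),

$$2e^T\mathcal Ld=2(\mathcal Ee)^T\mathcal Rd=\|\mathcal Ee\|^2-\|\mathcal Ee-\mathcal Rd\|^2+\|\mathcal Rd\|^2,\qquad\alpha\|G^{-1}\mathcal Ld\|_G^2\le\frac\gamma2\|\mathcal Rd\|^2.$$

Substituting gives (4.1). □

**Theorem 4.3.** *For all $k\ge0$ and $w\in\mathcal W$,*

$$\|u^{k+1}-u^w\|_G^2\le\|u^k-u^w\|_G^2-2\alpha_k\Gamma(\tilde w^k,w)-c\|\mathcal Rd^k\|^2.\tag{4.2}$$

*In particular, for all $u^*\in\mathcal U^*$,*

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-c\|\mathcal Rd^k\|^2,\qquad c\sum_{k=0}^\infty\|\mathcal Rd^k\|^2\le\|u^0-u^*\|_G^2.\tag{4.3}$$

*Proof.* Take $e=u^k-u^w$, $d=d^k$ and $\alpha=\alpha_k$ in (4.1). Then $\mathcal Ee=z^k-z^w$ and $\mathcal Ee-\mathcal Rd=\tilde z^k-z^w$. Now (3.4) and $\alpha_k(1-\gamma/2)\ge c$ give (4.2). For $w\in\mathcal W^*$ we have $\Gamma(\tilde w^k,w)\ge0$ by (2.2), and (4.3) follows. □

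*Remark 4.4.* Although we do not need it, the lists also give $\alpha_*$ for Algorithm 1. Let $q_i$ be the sum of the first $i$ entries of $\mathcal Rd$, so that $q_0=q_{m+1}=0$. Then

$$\mathcal Ld=(q_1,\dots,q_{m-1},-q_m),\qquad\|\mathcal Rd\|^2=\sum_{i=1}^{m+1}\|q_i-q_{i-1}\|^2.$$

Hence $\alpha_*$ is the least eigenvalue of the $m\times m$ matrix $\operatorname{tridiag}(-1,2,-1)$, namely $2-2\cos\frac{\pi}{m+1}$. For $m=3$ this is the value $2-\sqrt2$ computed in [12].

## 5 Convergence analysis

The next two proofs are the classical arguments for Fejér monotone sequences (cf. [1, Chapter 5]).

**Theorem 5.1 (Global convergence).** *If $\gamma<2$, then there is $w^\infty\in\mathcal W^*$ such that $\tilde w^k\to w^\infty$ and $u^k\to u^\infty:=u^{w^\infty}\in\mathcal U^*$.*

*Proof.* By (3.3), $\tilde z$ depends continuously on $u$. So do the transfers $y_i$, which are differences of entries of $\tilde z$ and $z$. Since the $A_i$ have full column rank and $\tilde\lambda=p_1$, so do $\tilde w$ and $d$.

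By (4.3), the sequence $\{u^k\}$ is bounded and $d^k\to0$. Let $u^\infty$ be a cluster point, and let $w^\infty$ be the output of (2.4) at $u^\infty$. By continuity, $d=0$ at $u^\infty$. This means that $u^\infty=u^{w^\infty}$ and $\tilde z=z$, so (3.4) gives $\Gamma(w^\infty,w)\le0$ for all $w\in\mathcal W$. Hence $w^\infty\in\mathcal W^*$ and $u^\infty\in\mathcal U^*$.

By (4.3), $\|u^k-u^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, so $u^k\to u^\infty$. Continuity gives $\tilde w^k\to w^\infty$. □

**Theorem 5.2 (Linear convergence under an error bound).** *Let $\gamma<2$. Suppose that there are a nonempty set $\mathcal C\subseteq\mathcal U^*$, a number $\tau>0$ and an index $k_0$ such that*

$$\operatorname{dist}(u^k,\mathcal C)\le\tau\|u^k-\tilde u^k\|\qquad\text{for all }k\ge k_0.$$

*Put $\delta_k=\inf_{u^*\in\mathcal C}\|u^k-u^*\|_G$. Then, for $k\ge k_0$,*

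$$\delta_{k+1}^2\le\Big(1-\frac{c}{\tau^2\|G\|}\Big)\delta_k^2\qquad\text{and}\qquad\|u^k-u^\infty\|_G\le2\delta_k.$$

*Proof.* The error bound gives $\delta_k^2\le\tau^2\|G\|\,\|\mathcal Rd^k\|^2$. The first claim follows by taking the infimum over $u^*\in\mathcal C$ in (4.3). For each $u^*\in\mathcal C$, (4.3) also gives $\|u^\infty-u^*\|_G\le\|u^k-u^*\|_G$. The triangle inequality yields the second claim. □

The choice $\mathcal C=\{u^*\}$ is Theorem 5.15 of [12]. The choice $\mathcal C=\mathcal U^*$ gives a linear rate under a weaker hypothesis.

## 6 Worst-case iteration complexity in an ergodic sense

The estimate comes from summing (4.2), in the manner of [13].

**Theorem 6.1.** *Let $\gamma\in(0,2]$ and $t\ge0$. Set $\Upsilon_t=\sum_{k=0}^t\alpha_k$ and $\tilde w_t=\Upsilon_t^{-1}\sum_{k=0}^t\alpha_k\tilde w^k$. Then $\tilde w_t\in\mathcal W$ and*

$$\Gamma(\tilde w_t,w)\le\frac{\|u^0-u^w\|_G^2}{2\Upsilon_t}\le\frac{\|u^0-u^w\|_G^2}{\gamma\alpha_*(t+1)}\qquad\text{for all }w\in\mathcal W.\tag{6.1}$$

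*Proof.* The set $\mathcal W$ and the function $\Gamma(\cdot,w)$ are convex. Summing (4.2) therefore gives

$$2\Upsilon_t\,\Gamma(\tilde w_t,w)\le2\sum_{k=0}^t\alpha_k\Gamma(\tilde w^k,w)\le\|u^0-u^w\|_G^2.$$

By (2.7), $2\Upsilon_t\ge\gamma\alpha_*(t+1)$. □

For the chosen step size, the factor $1/(\gamma\alpha_*)$ is at most $\|\mathcal L^T\mathcal L\|/\gamma$ for Algorithm 1 and equals $1/\gamma$ for Algorithm 2. These are Theorems 6.4 and 6.9 of [12]. For a constant step size $\alpha\in(0,\alpha_*]$ the factor is $1/(2\alpha)$, as in Remarks 6.6 and 6.10 there.

## 7 Worst-case iteration complexity in a nonergodic sense

### 7.1 The case with a variable step size

**Theorem 7.1.** *If $\gamma<2$, then for all $t\ge0$ and $u^*\in\mathcal U^*$,*

$$\min_{0\le k\le t}\|u^k-\tilde u^k\|^2\le\frac{\|u^0-u^*\|_G^2}{c\,(t+1)}.\tag{7.1}$$

*Proof.* Use the second inequality in (4.3) and $\|d^k\|\le\|\mathcal Rd^k\|$. □

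We have $c\ge\gamma(2-\gamma)/(4\|\mathcal L^T\mathcal L\|)$ for Algorithm 1 and $c=\gamma(2-\gamma)/4$ for Algorithm 2. Hence this contains the estimate (7.1) of [12].

### 7.2 The case with a constant step size

With a constant step size the whole iteration is nonexpansive, so its steps cannot grow. This is the usual route to a last-iterate rate (cf. [6]).

**Theorem 7.2.** *If $\alpha_k\equiv\alpha\in(0,\alpha_*)$, then for all $t\ge0$ and $u^*\in\mathcal U^*$,*

$$\|G^{-1}\mathcal L(u^t-\tilde u^t)\|_G^2\le\frac{\|u^0-u^*\|_G^2}{\alpha(\alpha_*-\alpha)(t+1)}.\tag{7.2}$$

*Proof.* Take $\gamma=2\alpha/\alpha_*$. Then $\alpha\le\frac\gamma2\rho(d)$ for every $d$, and $c\alpha_*=\alpha(\alpha_*-\alpha)$.

Apply (4.1) with $e=u^k-u^{k+1}$ and $d=d^k-d^{k+1}$. Here $\mathcal Ee=z^k-z^{k+1}$ and $\mathcal Ee-\mathcal Rd=\tilde z^k-\tilde z^{k+1}$, so (3.3) gives

$$\|u^{k+1}-u^{k+2}\|_G\le\|u^k-u^{k+1}\|_G.$$

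Thus $g_k=\|G^{-1}\mathcal Ld^k\|_G$ is nonincreasing. Since $\alpha_*g_k^2\le\|\mathcal Rd^k\|^2$ by (2.6), inequality (4.3) yields

$$c\alpha_*(t+1)\,g_t^2\le c\sum_{k=0}^t\|\mathcal Rd^k\|^2\le\|u^0-u^*\|_G^2.\qquad\square$$

The left side of (7.2) is $\|\mathcal L(u^t-\tilde u^t)\|^2$ for Algorithm 1 and $\|\mathcal N(u^t-\tilde u^t)\|^2$ for Algorithm 2. These are Theorems 7.3 and 7.5 of [12].

## 8 Conclusions

In tail-sum coordinates, the $m$ subproblems of the ADMM procedure are $m$ nonexpansive transfers. The substitution moves the iterate along the resulting displacement, and the numerator of its step size is the squared length of that displacement. Under the assumptions of Section 1, the identity (1.3) and the expansion (4.1) then give the convergence and complexity results of [12]. The proof applies to any positive definite $G$ and any step sizes in the range (2.7), with the restrictions stated in each theorem.

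## References

[1] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[2] K. Bredies, E. Chenchene and E. Naldi, *Graph and distributed extensions of the Douglas–Rachford method*, SIAM J. Optim., 34 (2024), pp. 1569–1594.

[3] R. Campoy, S. B. Lindstrom and C. López-Pastor, *A unified family of multiblock ADMM schemes by means of graph splitting*, arXiv:2610.36278, 2026.

[4] A. Cegielski, *Landweber-type operator and its properties*, arXiv:1411.1904, 2014.

[5] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016), pp. 57–79.

[6] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

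[7] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

[8] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[9] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., 31 (2021), pp. 2199–2226.

[10] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, R.A.I.R.O., R2 (1975), pp. 41–76.

[11] B. S. He, M. Tao and X. M. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim., 22 (2012), pp. 313–340.

[12] B. S. He, M. Tao and X. M. Yuan, *Convergence rate and iteration complexity on the alternating direction method of multipliers with a substitution procedure for separable convex programming*, manuscript, September 18, 2012. A revised version appeared in Math. Oper. Res., 42 (2017), pp. 662–691. Statement numbers above refer to the manuscript.

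[13] B. S. He and X. M. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[14] B. S. He and X. M. Yuan, *On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization*, arXiv:2204.11522, 2022.

[15] P. Latafat and P. Patrinos, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl., 68 (2017), pp. 57–93.

[16] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[17] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program., 201 (2023), pp. 231–262; arXiv:2108.02897.
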